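# SHORT PROOFS OF RISK BOUNDS FOR BINARY IMAGES IN BERNOULLI NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary image is observed after its pixels have been flipped independently with a common unknown probability $p<1/2$. We give a short proof of the Besov risk bound of Götze and Zalesky (1996) for their hierarchical threshold estimator. We assume that testing starts at half the dyadic depth or later and that the test thresholds are at most $\frac43(1-2p)$. With high probability the error is then at most an absolute multiple of the error made by replacing the true image by its majority colour on the squares of a fixed grid. The printed theorem needs two corrections: the estimator must be normalized as in the original proof, and one coefficient must depend on $p$, as an example shows. We also prove the bound for the wavelet version of the estimator, for images that are not too rough at pixel level, and the minimax lower bound.

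## 1. Introduction.

Götze and Zalesky (1996), cited below as GZ, restore a noisy binary image by testing dyadic squares from coarse to fine. A square that looks almost monochrome is painted in one colour, and the other squares are subdivided. Their main result, Theorem 4.4, bounds the risk of this procedure by Besov norms of the image. Its proof uses a wavelet description of the Besov semi-norm, a constrained minimization over wavelet coefficients to combine the levels, and a separate variance calculation. We know of no other proof.

We replace these steps by a counting argument. Apart from the effect of estimating $p$, the wrongly painted area in an accepted square is at most $\delta^2/2$, for a number $\delta$ that does not depend on the level. The wrong colour is therefore a minority in every subsquare of side at least $\delta$. So the errors from all levels are controlled by majority approximation on one grid. The only external result we use is Hoeffding's inequality.

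Section 2 introduces the model and states the lower bound of GZ. In Section 3 we compare majority approximation with Besov norms. Section 4 contains the main result, Theorem 4.2, and its wavelet companion, Theorem 4.3. Read literally, the corresponding statements in GZ are false. The corrections are listed in Remark 4.4, which also checks that our hypotheses cover theirs. All proofs are in Section 5.

The model, the estimators, the rates and the idea of bounding the minority area of an accepted square by Hoeffding's inequality are due to GZ. Proposition 3.1 is a standard direct approximation estimate; see DeVore and Popov (1988). Sets are measured by their oscillation on cubes of a single size in Ambrosio *et al.* (2016). Comparing a set with a neighbourhood of comparable volume is also the idea behind the elementary proof of the fractional Sobolev inequality by Savin and Valdinoci (2011). The lower bound uses a product prior as in Assouad (1983), and the treatment of wavelet coefficients follows Donoho and Johnstone (1994). Related adaptive procedures, in other models, are studied by Polzehl and Spokoiny (2003), Autin (2008) and Binev *et al.* (2014).

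## 2. Images with regular boundaries

Divide $Q=[0,1)^2$ into $N^2$ square pixels. A binary image is a function $f:Q\to\{0,1\}$ that is constant on pixels. We call 1 black and 0 white. The observed image is
$$Y_z=f_z+(1-2f_z)\,\xi_z ,$$
where the $\xi_z\in\{0,1\}$ are independent and $\mathbf P\{\xi_z=1\}=p\in(0,1/2)$. Put $\theta=1-2p$, so that $\mathbf E\,Y=p+\theta f$. The letters $c,c'$ denote positive absolute constants and $c_p$ a constant depending only on $p$. Their values may change from line to line.

Let $A$ be the set of black pixels, and regard the pixels outside $Q$ as white. The boundary $\eth A$ consists of the pixels of the infinite grid whose $3\times3$ neighbourhood contains both colours. Let $\mathcal F_\mu$ be the class of images with $\operatorname{card}\eth A<\mu\sqrt{\operatorname{card}A}$.

**Theorem 2.1** (GZ, Theorem 2.4). *If $\mu>20$ and $N\ge N_\mu$, then every binary estimator $\widehat f$ satisfies*
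$$\sup_{f\in\mathcal F_\mu}\mathbf E\,\|f-\widehat f\|_1\ge\frac{\mu p}{20N}.$$

## 3. Besov norms and majority approximation

From now on $N=2^l$. Let $D_m$, $0\le m\le l$, be the set of dyadic squares of side $2^{-m}$, and call $m$ their level. We write $|J|$ for the area of a square $J$ and $h_J$ for the mean of a function $h$ on $J$. The function $P_mh$ equals $h_J$ on each $J\in D_m$. For a binary image $f$ define
$$\nu_J=\min\{f_J,1-f_J\},\qquad e_m=\sum_{J\in D_m}|J|\,\nu_J .$$

Thus $e_m=\|f-b\|_1$, where $b$ takes the majority colour of $f$ on each square of $D_m$. On a dyadic square $I$ of level at least $m$ the image $b$ is constant, so $\int_I|f-b|\ge|I|\nu_I$. Hence
$$\sum_{I\in\mathcal I}|I|\,\nu_I\le e_m\quad\text{for every family $\mathcal I$ of disjoint dyadic squares of levels $\ge m$.}\tag{3.1}$$
In particular $e_m$ is non-increasing in $m$. We also have
$$\|f-P_mf\|_1=2\,\|f-P_mf\|_2^2=2\sum_{J\in D_m}|J|\,\nu_J(1-\nu_J)\in[e_m,\,2e_m].\tag{3.2}$$

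The Besov norms are those of GZ:
$$w^s(t;f,s)=\sup_{|h|\le t}\int_Q|f(x+h)-f(x)|^s\,\mathbf I\{x+h\in Q\}\,dx,$$
$$|f|^q_{\alpha,q,s}=\int_0^1\Big(\frac{w(t;f,s)}{t^\alpha}\Big)^q\frac{dt}t,\qquad \|f\|_{\alpha,q,s}=\|f\|_s+|f|_{\alpha,q,s}.$$
When $q=s$ we write $|f|_{\alpha,s}$ and $\|f\|_{\alpha,s}$. The norm $\|f\|_{\alpha,2}$ appears in GZ as $\|f\|_{2,\alpha}$.

**Proposition 3.1.** *Let $f$ be binary, $0<\alpha\le1/2$, $1\le s\le2$ and $1\le q<\infty$. Then*
$$e_m\le24\cdot2^{-m\alpha s}\,\|f\|_{\alpha,q,s}^s,\qquad 0\le m\le l.$$
*For $m\ge2$ the norm may be replaced by the semi-norm.*

## 4. Hierarchical threshold estimators

Following GZ, let $\widehat p\in[0,1/2]$ solve
$$\widehat p\,(1-\widehat p)=\min\Big\{\tfrac43\|Y-P_{l-1}Y\|_2^2,\ \tfrac14\Big\},\tag{4.1}$$
and put
$$\widehat\theta=1-2\widehat p,\qquad r_m=6\,(\log N)^{1/2}\,2^{m-l}.$$

Fix integers $k,K$ with $l/2\le k<K\le l$. For $m=k,\dots,K$ in turn, test each $J\in D_m$ that does not lie in a square accepted earlier, and *accept* it if
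$$\min\{Y_J,1-Y_J\}\le\widehat p+r_m .\tag{4.2}$$
Let $F$ be the union of the accepted squares. On an accepted square $J$ the estimator $\widehat g_L$ equals 1 if $Y_J>1/2$ and 0 otherwise. On a square $J\in D_K$ outside $F$ it is
$$\widehat g_L=(Y_J-\widehat p)/\widehat\theta .$$
Such a square satisfies $\widehat p+r_K<Y_J<1-\widehat p-r_K$. Hence $\widehat\theta>2r_K$ whenever $F\ne Q$, and $0\le\widehat g_L\le1$ always.

Our assumption on the thresholds is
$$r_K\le\tfrac43\,\theta .\tag{4.3}$$
Define $\delta>0$ and the integer $j$ by
$$\delta^2=6\,r_k4^{-k}/\theta=36\,\theta^{-1}(\log N)^{1/2}\,2^{-k-l},\qquad \delta\le2^{-j}<2\delta .\tag{4.4}$$
Under (4.3) we have $r_k\le2\theta/3$, so $6/N\le\delta\le2^{1-k}\le1$. Therefore $0\le j\le l-1$.

**Theorem 4.1.** *Assume $l/2\le k<K\le l$ and (4.3). For every binary image $f$, with probability at least $1-4N^{-5/2}$,*
$$\int_F|f-\widehat g_L|\le9e_j\qquad\text{and}\qquad\|f-\widehat g_L\|_1\le12e_j+5e_K .$$

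To state the Besov bounds, let $0<\alpha\le1/2$ and $\tau=2/(1+\alpha)$. Then $\alpha\tau=2-\tau\le2/3$. Put
$$\underline\varkappa=k/l,\qquad\overline\varkappa=K/l,\qquad\rho=N^{-\alpha\tau(1+\underline\varkappa)/2}\,l^{\alpha\tau/4}.$$
The choice $k=\lceil\tau l/2\rceil$ of GZ satisfies $k\ge l/2$.

**Theorem 4.2** (GZ, Theorem 4.4, corrected). *Assume $l/2\le k<K\le l$ and (4.3). For every binary image $f$,*
$$\mathbf E\,\|f-\widehat g_L\|_2^2\le\mathbf E\,\|f-\widehat g_L\|_1\le c\,N^{-2\overline\varkappa\alpha}\big(1+\|f\|_{\alpha,2}^2\big)+c\,\theta^{-\alpha\tau/2}\rho\,\|f\|_{\alpha,\tau}^\tau .\tag{4.5}$$

For the wavelet version, let $\Delta_Jh=h_J-h_{J'}$, where $J'$ is the dyadic parent of $J$, and let $\Delta_Qh=h_Q$. With $\varepsilon=r_0$, so that $2^m\varepsilon=r_m$, define
$$\widehat f_\varepsilon=\sum_{m=0}^l\sum_{J\in D_m}\Delta_JY\;\mathbf I\{|\Delta_JY|>2^m\varepsilon\}\;\mathbf I_J .$$
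The estimator $\widehat g_{NL}$ equals $\widehat g_L$ on $F$ and $(\widehat f_\varepsilon-\widehat p)/\widehat\theta$ outside $F$.

**Theorem 4.3** (GZ, Theorem 4.6, corrected). *Assume $l/2\le k<K\le l$ and (4.3). For every binary image with $e_{l-1}\le1/12$,*
$$\mathbf E\,\|f-\widehat g_{NL}\|_2^2\le c_p\,\rho\,\big(1+\|f\|^\tau_{\alpha,\tau}\big).$$

**Remark 4.4.** The statements above differ from the printed ones as follows.

(i) *The estimators.* Formula (4.2) of GZ paints accepted squares with $\widehat p$ and $1-\widehat p$. For $f=0$ the risk would then tend to $p^2$, while the bound tends to zero. Their proof uses the values 0 and 1, and the denominator $1-2\widehat p$ in place of the printed $1-\widehat p$. We follow their proof. In $\varepsilon$ we use the factor $l^{1/2}$ of the Donoho–Johnstone threshold to which they refer, in place of the printed $l^{-1/2}$. When a square passes the tests for both colours, their rule is undefined and we take the majority.

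(ii) *The hypotheses.* GZ assume, for $k\le m\le K$,
$$16\sqrt{\gamma_l/3}\le r_m<\widehat\theta,\qquad\gamma_l=3c_2\,2^{-(l-1)\alpha\tau}|f|^\tau_{\alpha,\tau}+4l^{1/2}/N,\tag{4.6}$$
where $c_2\ge1$ is a constant of norm equivalence.

The right inequality is random, and (4.3) is a deterministic relaxation of it. Indeed, on the event $\Omega$ of Lemma 5.2, $r_K<\widehat\theta$ gives $r_K^2<\theta^2+r_K^2/24$ by (5.2) and (5.3), and hence (4.3). So if (4.3) fails, (4.6) can hold only outside $\Omega$. Our estimates outside $\Omega$ do not use (4.3). Thus both risk bounds hold, without (4.3), for the expectation restricted to the event (4.6).

The left inequality is not needed for Theorem 4.2. It implies the extra hypothesis of Theorem 4.3: since (4.3) forces $l\ge3$, Proposition 3.1 gives $e_{l-1}\le24\,r_k^2/256\le1/24$.

(iii) *The constants.* In GZ the second term of (4.5) has coefficient 1, and Theorem 4.6 has an absolute constant. Proposition 4.5 shows that both must depend on $p$.

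(iv) *The two norms.* GZ append to their bound the inequality $\|f\|^2_{\alpha,2}\le\|f\|^\tau_{\alpha,\tau}$, which we do not claim. For a single black pixel and $\alpha<1/2$ its sides have orders $N^{2\alpha-2}$ and $N^{\alpha\tau-2}$, so it fails. A bound in terms of one norm does hold: by Proposition 3.1 with $s=\tau$, the first term of (4.5) may be replaced by $c\,N^{-\overline\varkappa\alpha\tau}(1+\|f\|^\tau_{\alpha,\tau})$.

**Proposition 4.5.** *Fix $p$. Let $\alpha=1/4$ and $k=\lceil\tau l/2\rceil$, and let $K$ be the largest level with $r_K\le\theta/4$. For all large $l$ there are images $f$ with*
$$\|f\|_{\alpha,\tau}\le c,\qquad N^{-2\overline\varkappa\alpha}\big(1+\|f\|^2_{\alpha,2}\big)=o(\rho),$$
*for which (4.6) holds with probability tending to one and both estimators have mean square risk at least $c'\,\theta^{-\alpha\tau/2}\rho$.*

## 5. Proofs.

**Lemma 5.1** (Hoeffding 1963). *If $Z$ is the mean of $n$ independent random variables with values in an interval of length $a$, then $\mathbf P\{|Z-\mathbf EZ|>x\}\le2\exp\{-2nx^2/a^2\}$ for $x>0$.*

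*Proof of Theorem 2.1.* Fix a set $T$ of $n=\lceil\mu N/20\rceil$ pixels. Colour them by independent fair coins, and colour the rest of $Q$ black. The black window has $8N$ boundary pixels, and each white pixel adds at most 9. Since
$$(8N+9n)/\sqrt{N^2-n}\to8+9\mu/20<\mu,$$
all these images lie in $\mathcal F_\mu$ for large $N$.

Given the noise, $Y$ is uniformly distributed on $\{0,1\}^T$ at the pixels of $T$. Hence $Y$ is independent of $(\xi_z)_{z\in T}$. For $z\in T$ the event $\widehat f_z\ne f_z$ is the event $\xi_z\ne|\widehat f_z-Y_z|$, whose probability given $Y$ is $p$ or $1-p$. The average risk is therefore at least $pn/N^2$. $\square$

*Proof of Proposition 3.1.* For $m\le1$ use $e_m\le\|f\|_1=\|f\|_s^s$. For $m\ge2$ put $t=\sqrt2\,2^{-m}\le1/2$. The difference of two points in one square of $D_m$ lies in $[-2^{-m},2^{-m}]^2$. As $f$ is binary,
$$e_m\le\sum_{J\in D_m}2|J|f_J(1-f_J)=4^m\sum_{J\in D_m}\int_J\!\int_J|f(x)-f(y)|^s\,dx\,dy\le4\,w^s(t;f,s).$$
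The modulus $w$ is non-decreasing, so the part of the Besov integral over $[t,2t]$ gives $w(t;f,s)\le(\log2)^{-1}(2t)^\alpha|f|_{\alpha,q,s}$. Finally $4(\log2)^{-2}\,2\sqrt2<24$. $\square$

Write $e=e_{l-1}$. The next lemma contains all the probability needed for the upper bounds.

**Lemma 5.2.** *There is an event $\Omega$ with $\mathbf P(\Omega)\ge1-4N^{-5/2}$ on which*
$$|Y_J-p-\theta f_J|\le r_m/4\qquad(J\in D_m,\ 0\le m\le l),\tag{5.1}$$
$$\theta^2(1-4e)-r_0\le\widehat\theta^{\,2}\le\theta^2+r_0 .\tag{5.2}$$

*Proof.* For a binary image $h$ put $S(h)=1-\frac{16}3\|h-P_{l-1}h\|_2^2$. By (4.1), $\widehat\theta^{\,2}=\max\{S(Y),0\}$. Expanding the square shows that $S(h)$ is the mean of $(1-2h_x)(1-2h_y)$ over pairs of distinct pixels in the same square of $D_{l-1}$. Since $1-2Y_x=(1-2f_x)(1-2\xi_x)$, we get $\mathbf E\,S(Y)=\theta^2S(f)$. A nonzero $\nu_J$ at level $l-1$ is at least $1/4$, so (3.2) gives $1-4e\le S(f)\le1$.

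Let $\Omega$ be the event that (5.1) holds and $|S(Y)-\mathbf E\,S(Y)|\le r_0$. Then (5.2) holds on $\Omega$. Here $Y_J$ is a mean of $N^24^{-m}$ independent variables in $[0,1]$, and $S(Y)$ is a mean of $N^2/4$ independent variables in $[-1,1]$. By Lemma 5.1, each of the at most $2N^2$ inequalities defining $\Omega$ fails with probability at most $2N^{-9/2}$. $\square$

Since $k\ge l/2$ and $l\ge2$, we also have
$$r_k^2=4^kr_0^2\ge Nr_0^2\ge6r_0 .\tag{5.3}$$

*Proof of Theorem 4.1.* We work on $\Omega$. Because $2(\widehat p-p)=(\theta^2-\widehat\theta^{\,2})/(\theta+\widehat\theta)$, (5.2) gives
$$-\frac{r_0}{2\theta}\le\widehat p-p\le2\theta e+\frac{r_0}{2\theta}.\tag{5.4}$$
By (5.3) and $r_k\le2\theta/3$ we have $r_0/\theta\le r_k/9$. It follows that $\widehat\theta\ge\theta/2$ if $e\le1/12$. Together with (5.1), it also follows that
$$\theta f_J-2\theta e-r_m/2\ \le\ Y_J-\widehat p\ \le\ \theta f_J+r_m/2\qquad(J\in D_m,\ m\ge k).\tag{5.5}$$
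Exchanging black and white changes none of $\Omega$, $\widehat p$, $F$ and $\nu_J$, so the two colours can be treated alike.

*Accepted squares.* Let $J\in D_m$ be accepted and, say, painted white. The error on $J$ is its black area $|J|f_J$. From $Y_J\le1/2$, (5.1) and (4.3) we get $f_J\le5/6$, and so $f_J\le5\nu_J$. From $Y_J\le\widehat p+r_m$ and (5.5) we get
$$f_J\le2e+\frac{3r_m}{2\theta}\le\max\Big\{4e,\ \frac{3r_m}\theta\Big\}.$$
There are three cases.

(a) If $f_J\le4e$, the error is at most $4e|J|$.

(b) If $f_J>4e$ and $m\ge j$, the error is at most $5|J|\nu_J$.

(c) If $f_J>4e$ and $m<j$, the black area in $J$ is at most
$$3r_m4^{-m}/\theta\le3r_k4^{-k}/\theta=\delta^2/2\le4^{-j}/2 .$$
Thus black covers at most half of each square $I\in D_j$ inside $J$. The error equals the sum of $|I|\nu_I$ over these squares.

The squares $J$ from (b) and $I$ from (c) are disjoint and have levels at least $j$. By (3.1), and since $j\le l-1$, the error on $F$ is at most $4e+5e_j\le9e_j$.

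*Remaining squares.* If $e>1/12$, then $\|f-\widehat g_L\|_1\le1\le12e_j$ and we are done. Otherwise let $J\in D_K$ lie outside $F$. Then $r_K<Y_J-\widehat p$, so (5.5) gives $Y_J-\widehat p\le2\theta f_J$. As $\widehat\theta\ge\theta/2$, we have $\widehat g_L\le4f_J$ on $J$. Hence
$$\int_J|f-\widehat g_L|\le\int_J(f+\widehat g_L)\le5|J|f_J .$$
By symmetry the same bound holds with $1-f_J$, and therefore with $\nu_J$. These squares contribute at most $5e_K$. $\square$

*Proof of Theorem 4.2.* Since $|f-\widehat g_L|\le1$, Theorem 4.1 gives
$$\mathbf E\,\|f-\widehat g_L\|_2^2\le\mathbf E\,\|f-\widehat g_L\|_1\le5e_K+12e_j+4N^{-5/2}.$$
Proposition 3.1, with $s=2$ and with $s=\tau$, yields
$$e_K\le24\,N^{-2\overline\varkappa\alpha}\|f\|^2_{\alpha,2},\qquad e_j\le24\,(2\delta)^{\alpha\tau}\|f\|^\tau_{\alpha,\tau}.$$
By (4.4), $(2\delta)^{\alpha\tau}\le c\,\theta^{-\alpha\tau/2}\rho$. Also $N^{-5/2}\le N^{-2\overline\varkappa\alpha}$. $\square$

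This completes the proof of the main result. It remains to treat the wavelet version and the example.

*Proof of Theorem 4.3.* Put $u=p+\theta f$ and $B=1+\|f\|^\tau_{\alpha,\tau}$. Let $M$ be the largest level with $r_M<1$. It exists because $r_0<1<r_l$, and $2^{-M}\le2r_0$. Since $|\Delta_JY|\le1$, no coefficient of level above $M$ is kept in $\widehat f_\varepsilon$.

On $\Omega$ we have $|\Delta_JY-\Delta_Ju|\le r_m/2$ for $J\in D_m$. Let $d_J$ be the thresholded coefficient minus $\Delta_Ju$. If the coefficient is kept, then $|d_J|\le r_m/2\le|\Delta_Ju|$. If it is dropped, then $|d_J|=|\Delta_Ju|\le3r_m/2$. In both cases $d_J^2\le\frac32r_m|\Delta_Ju|$. For $m\ge1$, (3.2) gives
$$\sum_{J\in D_m}|J|\,|\Delta_Ju|\le\|P_m(f-P_{m-1}f)\|_1\le2e_{m-1}.$$
The left side is at most $2e_{m-1}$ for $m=0$ too, if we set $e_{-1}=1$. The triangle inequality and Proposition 3.1 now yield
$$\|\widehat f_\varepsilon-u\|_2\le e_M^{1/2}+\sum_{m=0}^M(3r_me_{m-1})^{1/2}\le c\,\big(2^{-M\alpha\tau}B\big)^{1/2}\le c\,\big(r_0^{\alpha\tau}B\big)^{1/2},$$
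because $r_m2^{-m\alpha\tau}$ grows geometrically with ratio at least $2^{1/3}$, and $r_M<1$.

Outside $F$ we have
$$\widehat\theta\,(\widehat g_{NL}-f)=(\widehat f_\varepsilon-u)+(\widehat p-p)(2f-1).$$
Here $\widehat\theta\ge\theta/2$, and $(\widehat p-p)^2\le c_p(e_j+r_0)$ by (5.4). Moreover $r_0\le\delta\le1$, since $\delta^2=6r_0^2/(\theta r_k)$. On $F$ the error is at most $9e_j\le c\,\delta^{\alpha\tau}B$. Thus on $\Omega$
$$\|f-\widehat g_{NL}\|_2^2\le c_p\,\delta^{\alpha\tau}B\le c_p\,\rho B .$$

Outside $\Omega$, use $|\widehat f_\varepsilon|\le l+1$ and the fact that $\widehat\theta>2r_K\ge c\,(l/N)^{1/2}$ whenever $F\neq Q$. The loss is at most $c\,lN$, so its contribution to the risk is at most $c\,lN^{-3/2}\le c\rho$. $\square$

*Proof of Proposition 4.5.* Here $r_k\to0$, so $k<K$ for large $l$. Let $a$ be the largest power of 2 not exceeding $\delta/5$. Then $1/N\le a\le2^{-k}$ and $n=\lceil a^{-\tau}\rceil\le4^k$. Let $f$ consist of $n$ black dyadic squares of side $a$, placed in distinct squares of $D_k$. The black area $na^2$ lies between $a^{\alpha\tau}$ and $2a^{\alpha\tau}$.

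From $w^s(t;f,s)\le c\,na\min\{t,a\}$ we get $\|f\|^s_{\alpha,s}\le c\,na^{2-\alpha s}$ for $s=\tau$ and $s=2$. Hence $\|f\|_{\alpha,\tau}\le c$ and
$$2^{-2\alpha K}\big(1+\|f\|^2_{\alpha,2}\big)\le c\,(2^{-K}/a)^{2\alpha}a^{\alpha\tau}=o(\rho),$$
because $2^{-K}\le8r_0/\theta$ and $r_0/\delta=(\theta r_k/6)^{1/2}\to0$.

The left inequality in (4.6) holds for large $l$, since $\gamma_l=O(N^{-\alpha\tau})$ and $r_k^2\ge36N^{-\alpha\tau}\log N$. The right one holds on $\Omega$ for large $l$, since $e\le na^2\to0$ and so $\widehat\theta\ge\theta/2>r_K$.

Every $J\in D_k$ has $\theta f_J\le\theta4^k\delta^2/25\le r_k/4$. On $\Omega$, (5.1) and (5.5) therefore give $Y_J<1/2$ and $Y_J\le\widehat p+r_k$. Both estimators paint the whole window white, and the loss is
$$na^2\ge(\delta/10)^{\alpha\tau}\ge c'\,\theta^{-\alpha\tau/2}\rho .\qquad\square$$
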